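\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\DA}{\textit{Do-All}}
\newcommand{\FB}{\textsc{Few-Bits}}
\newcommand{\Serve}{\texttt{Serve}}
\newcommand{\Perform}{\texttt{Perform}}
\newcommand{\Announce}{\texttt{Announce}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\polylog}{polylog}

\title{Doing-it-All with Few Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \DA\ problem, $p$ synchronous message-passing processors must perform $t$ independent tasks while an adaptive adversary crashes up to $p-1$ of them.
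The known algorithms that are economical in both work and messages put whole lists of tasks or processors into single messages, so their traffic in bits is at least quadratic in~$p$.
We show that long messages are unnecessary.
We give a deterministic constructive algorithm that has work $\cO(t+p\polylog p)$ and sends $\cO(p\polylog p)$ messages of \emph{one bit} each.
More generally, for every integer $\lambda\ge1$, work $(1+1/\lambda)\,t+p\,(\lambda\log p)^{\cO(1)}$ is attained with $p\,(\lambda\log p)^{\cO(1)}$ bits, however large $t$ is.
Polynomial dependence on $\lambda$ is unavoidable: for large $\lambda$ and sufficiently large $t$, any deterministic algorithm with this work sends $\Omega(\lambda p)$ messages.
\end{abstract}

\section{Introduction}

The \DA\ problem asks $p$ crash-prone processors to perform $t$ tasks that are independent and may be repeated.
A solution incurs two costs.
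Its \emph{work}~$\cW$ counts the steps available to the processors, idle steps included, and its \emph{communication}~$\cM$ counts point-to-point messages.
Chlebus, G\k{a}sieniec, Kowalski and Schwarzmann~\cite{CGKS} gave the first deterministic algorithms whose \emph{effort} $\cW+\cM$ is subquadratic in~$p$.

In that accounting a message costs one unit, although it carries the sender's lists of outstanding tasks and of live processors.
Such a list takes $\Omega(p)$ bits, and $\Omega(p)$ of them are sent.
If bits are charged for, then for $t=p$ these algorithms are no cheaper than having every processor perform every task in silence.
This leads to our question: \emph{can effort remain nearly linear when communication is measured in bits?}

There is a reason for doubt.
The adversary chooses which tasks remain outstanding, so this set may have no short description, and a typical processor cannot afford to learn it.
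The description could be split among the processors, but the adversary can then crash all the holders of a chosen piece.
The work recorded in that piece has to be repeated, and the repetition is open to the same attack.
We show that the answer is nevertheless positive.

\paragraph{Our results.}
The model is that of~\cite{CGKS}.
The adversary is called \emph{unbounded} when it may crash all the processors but one.

\begin{itemize}
\item[\sf I.]
We give a deterministic constructive algorithm, called \FB, that solves \DA\ against the unbounded adversary with one-bit messages (Section~\ref{sec:bits}).
For any $p\ge2$, any $t$, and any integer $\lambda\ge1$, it can be instantiated so that
\[
\cW\le(1+1/\lambda)\,t+p\,(\lambda\lg 2p)^{\cO(1)}
\qquad\text{and}\qquad
\cM\le p\,(\lambda\lg 2p)^{\cO(1)}.
\]
\end{itemize}

We know of no earlier algorithm with both $o(p^2)$ work and $o(p^2)$ bits for $t=p$, even when only a constant fraction of the processors may crash.
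The case $\lambda=1$ gives, in particular, a constructive solution with effort $\cO(t+p\polylog p)$ against the unbounded adversary.
Such a solution was asked for in~\cite{CGKS}, with no limit on the length of messages.
Our polylogarithmic factors are large, and we do not improve the additive term in the work of algorithms that send more bits.

\begin{itemize}
\item[\sf II.]
The core of the algorithm is a protocol in which $P$ processors perform $P$ tasks in $\polylog P$ rounds with $P\polylog P$ bits, for $P$ a power of two (Section~\ref{sec:design}).
No processor ever concludes wrongly that all the tasks are done.
At least half of them reach this conclusion when at most a $1/\polylog P$ fraction crash.
\end{itemize}

We build this protocol in two steps.
We first cover the tasks by overlapping parts and solve the parts recursively and \emph{in parallel}, so that a lost part need not be restarted.
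This is fast, but the overlaps multiply, and about $2^{\cO((\log\log P)^2)}$ processors per task are needed.
We then remove this surplus.
When processors outnumber tasks, many of them must be asking for the same task at the same time.
A fault-tolerant sorting step brings them together, and they can share a correspondingly larger task.

\begin{itemize}
\item[\sf III.]
We show that every deterministic solution against the unbounded adversary satisfies $(\cM+p)(\cW-t+2p)\ge(p-1)\,t$, whatever the length of its messages (Section~\ref{sec:lower}).
So, for large $t$, the communication in~I must grow polynomially with~$\lambda$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|l|l|l|l|}
\hline
Paper & Work & Messages & Message size & Remarks\\
\hline\hline
\cite{DMY} & $\cO(t+p^2)$ & $\cO(p^2)$ & long & \\
\cite{GMY} & $\cO(t+p^2)$ & $\cO(p^{1+\varepsilon})$ & long & \\
\cite{CGKS} & $\cO(t+p\log^2p)$ & $\cO(t+p\log^2p)$ & long & nonconstructive, $f\le cp$\\
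\cite{CGKS} & $\cO(t+p^{1.77})$ & $\cO(t+p^{1.77})$ & long & nonconstructive\\
\cite{GKS} & $\cO(t+p\polylog p)$ & $\cO(p^{1+\varepsilon})$ & long & nonconstructive\\
\cite{FG} & $\cO((t+p)\log p)$ & $\Omega(p^2)$ & $\cO(\log p)$ bits & nonconstructive, $f\le cp$\\
\hline
This paper & $\cO(t+p\polylog p)$ & $\cO(p\polylog p)$ & one bit & \\
\hline
\end{tabular}
\caption{Deterministic solutions of \DA.
A long message may carry a list of $\Omega(p)$ entries.
The number $f$ of crashes is any $f<p$ unless stated otherwise; $c<1$ and $\varepsilon>0$ are constants.}
\label{tab}
\end{table}

\paragraph{Previous and related work.}
Dwork, Halpern and Waarts~\cite{DHW} introduced \DA\ and effort, with a measure of work that ignores idling.
De~Prisco, Mayer and Yung~\cite{DMY} and Galil, Mayer and Yung~\cite{GMY} charged for idling too.
Chlebus et al.~\cite{CGKS} obtained subquadratic effort by flooding lists over expanders.
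Georgiou, Kowalski and Shvartsman~\cite{GKS} improved the bound by gossiping, and Chlebus and Kowalski~\cite{CK06} gave constructive gossip with $\cO(p\polylog p)$ long messages.
Recently, Fischer and Gelles~\cite{FG} solved \DA\ in $\cO(\lceil t/p\rceil\log p)$ rounds of the congested clique when a constant fraction of the processors may crash.
They too assign tasks through overlapping sets.
Their messages are short, but every processor reports to every other.
Table~\ref{tab} compares these results.

Nearly linear bit complexity is known for problems with short inputs and outputs, such as consensus~\cite{CKS}.
Closest to us are the algorithms of Hajiaghayi, Kowalski and Olkowski~\cite{HKO}, which spread a few distinct rumors, and approximately count live processors, in polylogarithmic time with $p\polylog p$ bits.
Our procedure \Announce\ gives a guarantee of that known kind.
We derive it from our own tools to keep the algorithm constructive and self-contained.
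Anshu et al.~\cite{ABGNV} protect general circuits against adversarial corruptions with overhead $2^{\cO(\log^{2/3}n)}$, assuming that the input is already encoded.

Several of our ingredients are borrowed.
From~\cite{CGKS} we take the treatment of notifications as tasks and the division of epochs into calm and stormy.
Hierarchies of committees defined by samplers appear in~\cite{KSSV}, and competition for names along the edges of an expander appears in~\cite{CK08}.
Sorting in order to combine equal requests is standard in simulations of concurrent memory access~\cite{Vishkin}, and recursive approximate halving is due to Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}.
We also use approximate agreement~\cite{DLPSW}.
The lower bound is an adversarial form of the familiar balance between the frequency of checkpoints and lost work~\cite{Young}.

\paragraph{Document structure.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:graphs} supplies graphs and a sorting procedure.
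Section~\ref{sec:design} builds the core protocol.
Section~\ref{sec:bits} turns it into algorithm \FB.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} concludes.

\section{Models and Technical Preliminaries}
\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $\lg x=\log_2x$.
There are $p\ge2$ processors with identifiers in $[p]$, and $t$ tasks with identifiers in~$[t]$.
Both numbers are known.

\paragraph{Communication and synchrony.}
Computation proceeds in rounds.
In a round, a processor may perform one task, send messages to any set of processors, receive the messages sent to it in that round, and compute locally.
A recipient knows the sender of a message.
Local computation is not charged for separately.

\paragraph{Failures and adversaries.}
The adversary is adaptive and may crash up to $p-1$ processors.
If a processor crashes during a round, then an arbitrary subset of its messages of that round is delivered.
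A processor \emph{survives} a period if it has not crashed by the end of that period.
It is \emph{active} if it has neither crashed nor halted.

\paragraph{Correctness and performance metrics.}
An algorithm solves \DA\ if, in every execution, every task is performed and every processor halts or crashes.
It \emph{terminates} when no processor is active.
Each processor contributes one unit of work per round until it crashes or the algorithm terminates.
So, as in~\cite{CGKS}, a processor that halts early continues to be charged.
We let $\cW$ and $\cM$ be the worst-case work and number of messages.
An algorithm is \emph{constructive} if its code can be generated deterministically in time polynomial in $p$, $t$, and its parameter~$\lambda$.

\paragraph{Seats.}
Most of our protocols are written for virtual processors called \emph{seats}.
Seats communicate as processors do, and they \emph{fail} as processors crash.
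A seat may fail before a protocol starts; otherwise it is \emph{present}.
Section~\ref{sec:procedures} explains how processors occupy seats.

\section{Graphs and Communication}
\label{sec:graphs}

We rely on two known constructions of graphs.

\begin{fact}[\cite{TUZ}]
\label{fact:tuz}
There is a constant $c$ such that, for all powers of two $K\le n$, the following bipartite graph can be constructed in time polynomial in~$n$.
It has $n$ left nodes, each of degree at most $(\lg 2n)^c$, and at least $K/(\lg2n)^c$ right nodes.
Any $K$ left nodes together have at least half of the right nodes as neighbors.
\end{fact}

\begin{fact}
\label{fact:exp}
For every $N\ge1$ and $0<\gamma\le1/2$, a graph on $[N]$ with loops and with degrees at most $\gamma^{-\cO(1)}$, in which any two sets of at least $\gamma N$ nodes are joined by an edge, can be constructed in time polynomial in $N$ and $1/\gamma$.
\end{fact}

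Fact~\ref{fact:exp} is obtained by taking a power of a constant-degree expander~\cite{Alon}.
The overlay graphs of~\cite{CGKS} are of this kind.

\begin{lemma}
\label{lem:graph}
There is a constant $c_1\ge1$ with the following property, where $D(n,\delta)=(\lg(2n)/\delta)^{c_1}$.
For $1\le N\le n$ and $0<\delta\le1/2$, one can construct in time polynomial in $n$ and $1/\delta$ a bipartite graph $\Gamma(n,N,\delta)$, with left side $[n]$ and right side $[N]$, such that:
\begin{enumerate}
\item left degrees are at most $D(n,\delta)$, and right degrees are at most $D(n,\delta)\,n/N$;
\item any set of at least $\delta N$ left nodes is joined by an edge to any set of at least $\delta N$ right nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\delta N<1$, take the complete bipartite graph.
Otherwise apply Fact~\ref{fact:tuz} with $n$ rounded up, and $K=\delta N$ rounded down, to powers of two.
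Keep $n$ left nodes, and let $V$ be the right side.
If $|V|\le N$, replace the nodes of $V$ by disjoint subsets of $[N]$ of size $\lfloor N/|V|\rfloor$.
If $|V|>N$, identify the nodes of $V$ modulo~$N$.
In both cases, any set of at least $\delta N$ left nodes now has at least $N/4\ge\delta N/2$ neighbors in~$[N]$.

Extend every edge by one step, in all possible ways, in the graph of Fact~\ref{fact:exp} with $\gamma=\delta/2$.
Now any set of at least $\delta N$ left nodes is joined to any set of at least $\delta N/2$ right nodes.
The left degrees are at most some $D_0=(\lg(2n)/\delta)^{\cO(1)}$.
Fewer than $\delta N/2$ right nodes have degree above $2D_0n/(\delta N)$.
Deleting their edges gives both properties.
\end{proof}

\paragraph{Sorting with failures.}
Let each of $P=2^k\ge2$ seats hold a token, the tokens being distinct and linearly ordered.
Batcher's network~\cite{Batcher} sorts $2^j$ inputs in depth $j(j+1)/2$.
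We apply it to all the seats, then to each half, then to each quarter, and so on down to pairs.
The total depth is at most~$k^3$.

To execute a comparator, two seats send their tokens to each other.
A seat that receives a token keeps the appropriate one of the two.
A seat that receives nothing keeps its own.
For the analysis, failed seats hold tokens too: a comparator swaps its tokens if a seat that survives it replaces its token, and otherwise leaves them in place.
The tokens are thus always permuted.

\begin{lemma}
\label{lem:sort}
Let $F$ be a set that contains all the seats that fail by the end of sorting.
All but at most $4|F|k^3$ tokens can be designated \emph{regular} so that no regular token is ever held by a seat in $F$, and the regular tokens end in increasing order.
\end{lemma}

\begin{proof}
Call a comparator faulty if it involves a seat in~$F$.
There are at most $|F|k^3$ of them.
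Consider one application of Batcher's network, with $\varphi$ faulty comparators.
Label the smaller half of its input tokens by $0$ and the rest by~$1$.
Compare the vector of labels with the one in a fault-free run.
A correct comparator does not increase the Hamming distance between the two vectors, and a faulty one increases it by at most~$2$.
So at most $2\varphi$ tokens end this application in the wrong half.

Altogether, at most $2|F|k^3$ tokens ever end an application in the wrong half.
At most $|F|(k^3+1)\le2|F|k^3$ tokens are ever held in~$F$.
Let the remaining tokens be regular.
Any two of them are put in the right order by the application that separates them.
\end{proof}

\section{Algorithm Design}
\label{sec:design}

Our protocols are nested, so that one unit of work in an outer protocol is a whole instance of an inner one.
We therefore speak of abstract \emph{items}.
An item may become \emph{done}, and then it stays done.
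A set of items is done when all its members are.

A protocol follows a fixed timetable of \emph{communication steps} and \emph{request steps}.
In a communication step, a seat sends at most one message to each seat.
In a request step, a seat may name one item, and the environment grants or refuses the request.
It may grant the request only if the item is done by the end of the step.
A seat whose request is refused fails.
At the end, some of the seats that have not failed \emph{accept}.

\begin{definition}
Let $P$ be a power of two and $H\ge4$.
A protocol for $n$ items and $P$ seats is an \textbf{$(n,P,H)$-scheme} if every execution has the following properties.
\begin{description}
\item[\rm\it Cost:] There are at most $H$ steps, each message has at most $H$ bits, and the number of messages is at most $H$ times the number of present seats.
\item[\rm\it Soundness:] If a seat accepts, then all the items are done.
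\item[\rm\it Resilience:] If at most $P/H$ seats fail, then at least $P/2$ seats accept.
\end{description}
\end{definition}

Sets of items are padded, when needed, with dummy items that are done from the start.
An $(n,P,H)$-scheme yields an $(rn,P,rH)$-scheme by \emph{bundling}, that is, by treating $r$ items as one and requesting them in turn.
A protocol may run a scheme as a subroutine and answer its requests by its own means.
A seat refused in this way fails only in the subroutine, and it continues to take part in everything else.

\subsection{Merging requests}

Suppose that $2\le P\le2^L$, and that the items are divided into at most $2^L$ \emph{blocks} of at most $n'$ items each.
Each of $P$ seats may \emph{demand} one block.
Let $\cS$ be an $(n',G,H)$-scheme with $G\le P$, and let $0<\eta\le1/H$.
Divide the seats into \emph{groups} of $G$ consecutive seats.
Procedure $\Serve(\cS,\eta)$ has four parts.

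\begin{enumerate}
\item
Each seat creates a token consisting of a \emph{key} and its own number.
The key is the demanded block, or $\bot$ if there is no demand.
The tokens are sorted lexicographically as in Section~\ref{sec:graphs}.
\item
A seat that now holds a key $y\ne\bot$ joins its group's copy of $\cS$ for block~$y$, in the role given by its position in the group.
Messages of this copy are tagged with~$y$.
Seats that hold other keys are not present in this copy.
Requests are passed to the environment.
\item
A seat that holds $y$ treats its position as a left node of $\Gamma(G,G,\eta)$.
It asks the seats of its group at the neighboring positions whether they accepted in the copy for~$y$.
\item
If one of them replies that it did, then a confirmation naming $y$ is sent back along the path of the token.
The demand is \emph{confirmed} if this reaches the seat that created the token.
\end{enumerate}

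\begin{lemma}
\label{lem:serve}
Procedure $\Serve(\cS,\eta)$ has at most $H$ request steps.
Its number of steps, its message length, and its number of messages per present seat are $(2L/\eta)^{\cO(1)}$.
A demand is confirmed only if its block is done.
If at most $f$ seats fail then, for every set $U$ of blocks, the number of unconfirmed demands for blocks in $U$ is at most
\begin{equation}
\label{eq:serve}
4fL^3/\eta+2|U|G+2\eta P .
\end{equation}
\end{lemma}

\begin{proof}
Each seat is present in at most one copy of $\cS$, and every reply can be charged to a question.
This gives the costs.
Confirmations are correct by the soundness of~$\cS$.

Apply Lemma~\ref{lem:sort} to the set $F$ of all the seats that fail.
Call a group \emph{good} if it ends with at most $\eta G$ irregular tokens.
The other groups hold at most $4fL^3/\eta$ tokens in total.
The good groups hold at most $\eta P$ irregular tokens.

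Call a group \emph{pure} if all its regular tokens have the same key.
An impure group that holds a regular token with key $y$ must hold the first or the last such token.
So at most $2|U|G$ regular tokens with keys in $U$ lie in impure groups.

Consider a good pure group whose regular tokens have key $y\in U$.
A seat that fails in the copy of $\cS$ for $y$ either holds another key or belongs to $F$, so it holds an irregular token.
There are at most $\eta G\le G/H$ such seats, and hence at least $G/2$ seats accept.
At least $G/2-\eta G\ge\eta G$ of these are outside~$F$.
By Lemma~\ref{lem:graph}, all but at most $\eta G$ seats of the group have one of them as a neighbor.
The exceptions number at most $\eta P$ over all the groups.
Every other regular token in such a group obtains a confirmation, which returns along a path that avoids~$F$.
Adding the four losses gives~\eqref{eq:serve}.
\end{proof}

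\subsection{A scheme with polynomially many seats}

\begin{lemma}
\label{lem:direct}
For $L\ge2$ there is $H_0=L^{\cO(1)}$ such that an $(n,P,H_0)$-scheme exists for every $n\le2^L$ and every power of two $P\ge n^{5/4}$.
\end{lemma}

\begin{proof}
Let $\delta=1/(4L)$ and $D=D(2^L,\delta)$.
Let $Q$ be the least power of two with $Q\ge D^5$.
Put $n_0=n$ and $n_{j+1}=\lfloor n_jD/Q\rfloor$, and let $m$ be the first index with $n_m\le Q$.
If $m\ge1$, then $Q<n_{m-1}\le nQ^{-4(m-1)/5}$, and so $Q^{4m/5}<n$.
In all cases $m\le L$ and $Q^m\le P$.
Divide the seats into $P/Q^m$ independent copies of~$[Q]^m$.

For each string $u\in[Q]^j$, where $j\le m$, we define a set $X_u$ of at most $n_j$ items.
The empty string gets all the items.
Given $X_u$ with $j<m$, pad it and identify it with the left side of $\Gamma(n_j,Q,\delta)$.
Let $X_{us}$ be the set of neighbors of the right node~$s$.

A seat $w\in[Q]^m$ first requests all of~$X_w$.
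It then goes through the levels $j=m-1,\dots,0$.
A \emph{line} at level $j$ consists of $Q$ seats that differ only in coordinate $j+1$.
Every seat still running signals its whole line, itself included.
Let $u$ be the prefix of $w$ of length $j$, and let $T\subseteq[Q]$ be the set of positions in the line that $w$ hears from.
If $|T|<\delta Q$, then $w$ quits the scheme without accepting.
Otherwise it requests the items of $X_u\setminus\bigcup_{s\in T}X_{us}$.
These have no neighbors in $T$, so there are fewer than $\delta Q$ of them.
A seat that completes all the levels accepts.

By induction, when $w$ completes level $j$, the set $X_u$ is done.
This gives soundness, and the costs are $L^{\cO(1)}$.
If a seat quits, then fewer than $\delta Q$ seats of its line were running at the end of that signaling step.
So at most $\delta P$ seats quit at each level, and at most $m\delta P\le P/4$ quit in total.
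If at most $P/4$ seats fail, then at least $P/2$ accept.
\end{proof}

\subsection{A scheme with a nearly linear number of seats}

\begin{lemma}
\label{lem:wide}
There is a constant $c_2\ge1$ such that, with $\omega(L)=2^{\lceil c_2\lg^2L\rceil}$, an $(n,2^L,L^{\cO(1)})$-scheme exists whenever $L\ge2$ and $1\le n\le2^L/\omega(L)$.
\end{lemma}

\begin{proof}
Take $H_0$ from Lemma~\ref{lem:direct}, and set
\[
D=D(2^L,\tfrac12),\qquad
\eta=\frac1{12H_0^2},\qquad
\varepsilon=\frac{\eta}{10H_0^2L^3},\qquad
\sigma=\max\{8D,\,16H_0^2\}^4 .
\]

\emph{Sizes.}
Let $P_0=2^L$, and let $s_0$ be the least power of two with $s_0^2\ge n$.
While $s_j>\sigma$, let $Q_j$ be the largest power of two not exceeding $\sqrt{s_j}$.
Put $P_{j+1}=P_j/Q_j$, and let $s_{j+1}$ be the least power of two with $s_{j+1}^2\ge Ds_j^2/Q_j$.
Then
\[
s_{j+1}^2<4Ds_j^2/Q_j<8Ds_j^{3/2}\le s_j^{7/4},
\]
so the process stops at an index $J=\cO(\lg L)$.
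The ratio $P_j/s_j^2$ starts above $\omega(L)/4$ and falls by a factor of at most $4D=L^{\cO(1)}$ at each level.
For a large enough constant $c_2$, we therefore have $P_j\ge s_j^2$ for all $j\le J$.

\emph{The protocol.}
We define a protocol $\Pi_j$ for $P_j$ seats and $s_j^2$ items.
In $\Pi_J$, every seat requests all the items, of which there are at most $\sigma^2$, and accepts.

For $j<J$, write $s,P,Q$ for $s_j,P_j,Q_j$, and $P'$ for~$P_{j+1}$.
Divide the items into $s$ blocks of size $s$, and identify the blocks with the left nodes of $\Gamma(s,Q,\frac12)$.
The neighbors of a right node form a \emph{part}.
A part has at most $Ds/Q$ blocks, and so at most $s_{j+1}^2$ items.
Divide the seats into $Q$ \emph{subteams} of size $P'$, one for each part.
Let $G$ be the least power of two with $G\ge s^{5/4}$.
Lemma~\ref{lem:direct} provides an $(s,P,H_0)$-scheme $\cA$ and an $(s,G,H_0)$-scheme~$\cS$.

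First, the subteams run $\Pi_{j+1}$ on their parts in parallel.
Then all $P$ seats run $\cA$ with the blocks as items, and accept if they accept in~$\cA$.
Each request step of $\cA$ is implemented as follows.
\begin{enumerate}
\item[(i)]
A seat $v$ that requests block $y$ contacts every subteam whose part contains~$y$.
In each of them, it asks the members that are neighbors of $v$ in $\Gamma(P,P',\eta)$.
The request is granted if one of them replies that it accepted in~$\Pi_{j+1}$.
\item[(ii)]
The remaining requests become demands in $\Serve(\cS,\eta)$.
Those that are confirmed are granted, and the others are refused.
\end{enumerate}
Soundness follows by induction.
Each level \emph{adds} $L^{\cO(1)}$ steps and $L^{\cO(1)}$ messages per present seat, each of $L^{\cO(1)}$ bits.
So the costs of $\Pi_0$ are $L^{\cO(1)}$.

\emph{Resilience.}
Let $\varepsilon_j=2^{j-J}\varepsilon$.
We show by downward induction that at least $P_j/2$ seats accept in $\Pi_j$ when $f\le\varepsilon_jP_j$ seats fail.
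This is clear for $j=J$.

Let $j<J$.
Call a subteam \emph{good} if at most $\varepsilon_{j+1}P'$ of its seats fail during~$\Pi_j$.
Since $\varepsilon_{j+1}=2\varepsilon_j$, at least $Q/2$ subteams are good.
Let $U$ be the set of blocks that lie in no part of a good subteam.
By Lemma~\ref{lem:graph}, $|U|<Q/2\le\sqrt s$.
Hence
\begin{equation}
\label{eq:U}
2|U|G\le4s^{7/4}\le4P/s^{1/4}\le P/(4H_0^2).
\end{equation}

A good subteam has at least $P'/2-\varepsilon_{j+1}P'\ge\eta P'$ members that accept in $\Pi_{j+1}$ and do not fail during~$\Pi_j$.
By Lemma~\ref{lem:graph}, fewer than $\eta P'$ of the $P$ seats have no neighbor among these members.
Call a seat \emph{unlucky} if this happens to it for some good subteam.
There are at most $Q\eta P'=\eta P$ unlucky seats.
A seat that is not unlucky and does not fail has all its requests outside $U$ granted in~(i).

Scheme $\cA$ has at most $H_0$ request steps.
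By \eqref{eq:serve} and \eqref{eq:U}, the number of seats that fail in $\cA$ is at most
\[
f+\eta P+H_0\Bigl(\frac{4fL^3}{\eta}+2|U|G+2\eta P\Bigr)
\le\frac{5H_0L^3f}{\eta}+\frac{P}{4H_0}+3H_0\eta P
\le\frac{P}{H_0}.
\]
So at least $P/2$ seats accept.
Finally, $1/\varepsilon_0=2^J/\varepsilon=L^{\cO(1)}$.
\end{proof}

\subsection{A scheme with one seat per item}

We now compose two schemes from Lemma~\ref{lem:wide}.
The surplus seats of the outer scheme form the groups that run the inner one.
The inner instances are so small that their own surplus is below~$\lg P$.

\begin{theorem}
\label{thm:scheme}
There is a constant $c_3\ge2$ such that, with $h(x)=(\lg4x)^{c_3}$, a $(P,P,h(P))$-scheme can be constructed in time polynomial in $P$ for every power of two~$P$.
\end{theorem}

\begin{proof}
For bounded $P$, let every seat request every item.
So assume that $L=\lg P$ is large, and put $G=\omega(L)$.
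Then $L\le G\le P$ and $\omega(\lg G)=2^{\cO((\lg\lg L)^2)}\le L$.
Let $H=L^{\cO(1)}$ bound the third parameter in Lemma~\ref{lem:wide}, both for $P$ seats and for $G$ seats.
Put
\[
n_1=\Bigl\lfloor\frac{P}{8GH^2}\Bigr\rfloor\ge1,\qquad
n_2=\frac{G}{\omega(\lg G)},\qquad
\eta=\frac1{8H^2}.
\]
Lemma~\ref{lem:wide} gives an $(n_1,P,H)$-scheme $\cA$ and an $(n_2,G,H)$-scheme~$\cS$.

Run $\cA$ on $n_1$ blocks of $n_2$ items, implementing each of its request steps by $\Serve(\cS,\eta)$.
This protocol is sound, and its costs are $L^{\cO(1)}$.
Suppose that $f\le\eta P/(10H^2L^3)$ seats fail.
Apply \eqref{eq:serve} with $U$ the set of all blocks.
The number of seats that fail in $\cA$ is at most
\[
f+H\Bigl(\frac{4fL^3}{\eta}+2n_1G+2\eta P\Bigr)\le\frac P{2H}+\frac P{4H}+\frac P{4H}=\frac PH .
\]
We have thus obtained an $(n_1n_2,P,L^{\cO(1)})$-scheme.
Since $n_1n_2\ge P/(16H^2L)$, bundling completes the construction.
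It uses only Batcher's networks and the graphs of Lemma~\ref{lem:graph}, so it takes polynomial time.
\end{proof}

\section{An Algorithm Optimized for Bit Complexity}
\label{sec:bits}

The scheme of Theorem~\ref{thm:scheme} tolerates only a small fraction of failures, and it repeats an item polylogarithmically many times on average.
We now remove both limitations.
Fix an integer $\lambda\ge1$.
In this section, a quantity is called \emph{small} if it is at most $(\lambda\lg2p)^{\cO(1)}$, with an absolute constant in the exponent.

\subsection{Three procedures}
\label{sec:procedures}

\paragraph{Performing many tasks.}
The first procedure keeps repeated work to a $1/\lambda$ fraction.

\begin{lemma}
\label{lem:perform}
There is a small integer $\Lambda\ge4$ such that, for every power of two $N\le p$ and every integer $q\ge1$, there is a protocol \Perform\ for $N$ seats and at most $Nq$ tasks with these properties.
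\begin{enumerate}
\item It follows a fixed timetable of at most $(1+1/\lambda)q+\Lambda$ rounds, at most $\Lambda$ of which involve communication.
It sends at most $\Lambda N$ messages of at most $\Lambda$ bits each.
\item If a seat accepts, then all the tasks have been performed.
\item If at most $N/\Lambda$ seats fail, then at least $N/2$ seats accept.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\lg2p\rceil$ and $H=h(p)$.
Let $G$ be the least power of two with $G\ge\lambda Hh(G)$; it is small.
Divide the tasks into $N$ \emph{chunks} of at most $q$ tasks.
Seat $x$ begins by performing chunk~$x$.

If $N<G$, then every seat signals all the others, and accepts if it hears from all of them.
We take $\Lambda>G$, so in this case the third property concerns only executions without failures.

Let $N\ge G$.
Divide each chunk into $G$ \emph{pieces} of at most $\lceil q/G\rceil$ tasks.
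The seats run the $(N,N,H)$-scheme $\cA$ of Theorem~\ref{thm:scheme} on the chunks.
A seat that requests chunk $x$ first asks seat $x$, and the request is granted if it gets a reply.
The remaining requests go to $\Serve(\cS,\eta)$, where $\cS$ is the $(G,G,h(G))$-scheme on the pieces of a chunk and $\eta=1/(4H^2h(G))$.
A seat that requests a piece performs it.

Performing pieces takes at most $Hh(G)\lceil q/G\rceil\le q/\lambda+Hh(G)$ rounds.
The remaining costs are as claimed for a small $\Lambda$, and soundness is inherited from $\cA$ and~$\cS$.

Suppose that $f$ seats fail, and let $U$ consist of their chunks.
A seat that does not fail has every request outside $U$ granted.
By \eqref{eq:serve}, at most
\[
f+H\bigl(4fL^3/\eta+2fG+2\eta N\bigr)
\]
seats fail in~$\cA$.
Here $2H\eta N\le N/(2H)$, and the coefficient of $f$ is small.
So the total is at most $N/H$ when $f\le N/\Lambda$, for a suitable small~$\Lambda$.
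\end{proof}

\paragraph{Seating.}
From now on, let $\delta=1/(2\Lambda)$ and $D=\lceil D(p,\delta)\rceil$.
A \emph{team} of $N\le p$ seats is filled from an arbitrary set of processors, called \emph{volunteers}.
We use the graph $\Gamma(p,N,\delta)$, with the processors on the left and the seats on the right.

In round $i\le D$, each unseated volunteer \emph{claims} its $i$th neighboring seat, if it has one.
It does so by sending the number of that seat to all the processors adjacent to the seat.
It takes the seat unless it has received a claim for it in an earlier round, or in this round from a smaller identifier.

Afterwards, the occupant of a seat acts for it, and a seat without an occupant counts as failed.
A message to a seat is sent, with both seat numbers attached, to all the processors adjacent to that seat.
Thus seating $z$ volunteers costs at most $zD^2p/N$ messages, and one run of \Perform\ costs at most $\Lambda Dp$ messages.

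\begin{lemma}
\label{lem:seat}
Each seat gets at most one occupant.
Suppose that at least $2N$ volunteers survive the seating, or at least one if $N=1$.
As long as at most $\delta N$ volunteers have crashed since the seating began, at most $N/\Lambda$ seats have failed.
\end{lemma}

\begin{proof}
Order the claims for a seat by round and then by identifier.
A processor that takes the seat has completed the round of its claim, so all later claimants receive that claim and give up.
This gives uniqueness.

The first claimant of a seat takes it or crashes in that round, and it claims nothing afterwards.
So a claimed seat fails only if its first claimant crashes, and distinct seats have distinct first claimants.
Hence at most $\delta N$ claimed seats fail.

If $N=1$, then the graph is complete and the seat is claimed.
Otherwise at least $N$ volunteers survive unseated, and they have claimed all their neighbors.
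By Lemma~\ref{lem:graph}, fewer than $\delta N$ seats are unclaimed.
The total is at most $2\delta N=N/\Lambda$.
\end{proof}

\paragraph{Announcing.}
Procedure \Announce\ is called by all the active processors at once.
Any of them may be \emph{initiators}.
Initiators start out \emph{pending} and \emph{notified}.

For each $N=2^{\lfloor\lg p\rfloor},\dots,2,1$, the procedure makes $4\Lambda$ attempts.
In an attempt, the pending processors volunteer for a fresh team of $N$ seats, which runs \Perform\ on $N$ tasks.
Task $x$ is to send a signal to the $x$th of $N$ intervals that cover $[p]$, each of at most $\lceil p/N\rceil$ processors.
A recipient of this signal becomes notified.
A processor stops pending when its seat accepts or when it crashes.
After the last attempt, any pending processor signals everyone.

\begin{lemma}
\label{lem:announce}
Under any pattern of crashes, \Announce\ takes a fixed small number of rounds and sends a small multiple of $p$ messages, each of small length.
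A processor is notified only if there is an initiator.
If some initiator survives, then every surviving active processor is notified.
\end{lemma}

\begin{proof}
Only initiators send signals.
A surviving initiator either signals everyone or accepts, and in the latter case all $N$ tasks of that attempt have been performed.
It remains to count messages.

We claim that fewer than $4N$ processors are pending when the attempts for $N$ begin.
This holds for the first value of $N$, since $p<2N$.
Suppose that it holds for $N$, but that at least $2N$ processors are pending after these attempts.
By Lemmas~\ref{lem:perform} and~\ref{lem:seat}, in each attempt either more than $\delta N$ pending processors crash or at least $N/2\ge\delta N$ accept.
So the number of pending processors falls by at least $4\Lambda\delta N=2N$, a contradiction.
This proves the claim, and also that at most one processor is pending at the end.

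An attempt therefore sends at most $4D^2p$ claims, $\Lambda Dp$ messages between seats, and $(\Lambda+2)N\lceil p/N\rceil$ signals.
The number of attempts is small.
\end{proof}

\subsection{The design of algorithm \FB}

Let
\[
S=\lfloor\lg p\rfloor+1,\qquad R=\lambda S,\qquad E=16R^2\Lambda,\qquad B=\lambda RE/2,\qquad \tau=\lceil t/B\rceil .
\]
All of these except $\tau$ are small.
The tasks are divided into $B$ \emph{batches} of at most $\tau$ tasks.
In place of a list of tasks, processor $v$ keeps one \emph{counter} $a_v\in\{0,\dots,B\}$, initially~$0$.
It means that the first $a_v$ batches are done.

An execution consists of $S$ \emph{stages}, indexed by $N=2^{S-1},\dots,2,1$.
Each stage has $E$ \emph{epochs}, except that stage $1$ continues until termination.
An epoch of stage $N$ has the following five steps, each of a fixed duration.
Parallel calls of a procedure tag their messages so as to keep them apart.

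\begin{enumerate}
\item
\emph{Seat.}
Teams $1,\dots,4R$, each of $N$ seats, are filled one after another.
The volunteers for a team are all the processors not yet seated in this epoch.
\item
\emph{Work.}
There are $\lambda+1$ time slots.
A processor $v$ in team $j$ works on every batch $b\in[B]$ with
\[
a_v+(j-1)\lambda\le b\le a_v+j\lambda .
\]
It does so in slot $b\bmod(\lambda+1)$, by acting for its seat in team $j$'s copy of \Perform\ for batch $b$, with $q=\lceil\tau/N\rceil$.
\item
\emph{Report.}
\Announce\ is called for all $b\in[B]$ in parallel.
Processor $v$ initiates call $b$ if $b\le a_v$ or if it accepted batch $b$ in Step~2.
It then sets $a_v$ to the largest $a$ such that it was notified in all the calls $1,\dots,a$.
\item
\emph{Align.}
The following is repeated $\lceil\lg B\rceil$ times.
\Announce\ is called for all $a\in\{0,\dots,B\}$ in parallel, and $v$ initiates call~$a_v$.
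Then $v$ sets $a_v$ to the average, rounded down, of the least and the greatest call in which it was notified.
\item
\emph{Close.}
\Announce\ is called once.
Processor $v$ initiates it if $a_v=B$, or if $v$ was notified in Step~5 of an earlier epoch.
The initiators halt when the call ends.
\end{enumerate}

\subsection{Correctness of algorithm \FB}

An epoch is \emph{main} if no processor has halted by its end, and \emph{closing} otherwise.
Statements about counters refer to processors that have not crashed.

\begin{lemma}
\label{lem:counters}
The first $a_v$ batches are always done.
During main epochs the least counter never decreases, and at the start of each main epoch any two counters differ by at most~$1$.
\end{lemma}

\begin{proof}
Step~3 does not lower a counter, and it raises one only over batches that are done.
Consider one repetition in Step~4, with the counters initially ranging from $x$ to~$z$.
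Let $y$ be the initial counter of some processor that survives it.
Every survivor is notified in call $y$, and in no call outside $[x,z]$.
So the new counters lie between $\lfloor(x+y)/2\rfloor$ and $\lfloor(y+z)/2\rfloor$.
They stay in $[x,z]$, and their spread is at most $\lceil(z-x)/2\rceil$.
After $\lceil\lg B\rceil$ repetitions the spread is at most~$1$.
\end{proof}

An epoch of stage $N$ is \emph{stormy} if more than $\delta N$ processors crash during it, and \emph{calm} otherwise.
If $k$ processors survive the epoch, then its \emph{rank} is $\max\{0,\lfloor k/N\rfloor-1\}$ for $N\ge2$, and is $k$ for $N=1$.

\begin{lemma}
\label{lem:progress}
The least counter is below $B$ after every main epoch.
In a calm main epoch of stage $N$ that has rank $r$ and begins with at most $4RN$ processors, the least counter grows by at least~$r\lambda$.
\end{lemma}

\begin{proof}
If all the counters equal $B$ at the end of an epoch, then its survivors were initiators in Step~5 and have halted.
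This gives the first statement.

For the second, let the counters at the start lie in $\{a,a+1\}$, with $a$ the least.
Consider a team $j\le r$, which exists because $r\le4R$.
At least $k-(j-1)N$ of its volunteers survive.
This is at least $2N$, or at least $1$ if $N=1$.
By Lemma~\ref{lem:seat}, at most $N/\Lambda$ of its seats fail during the epoch.

Every member of team $j$, whether its counter is $a$ or $a+1$, works on each batch $b\in[B]$ with $a+(j-1)\lambda<b\le a+j\lambda$.
By Lemma~\ref{lem:perform}, at least $N/2>\delta N$ members accept such a batch.
One of them survives the epoch, so every survivor is notified about $b$ in Step~3.
All the counters are then at least $\min\{B,a+r\lambda\}$, and Step~4 preserves this.
By the first statement, this minimum is $a+r\lambda$.
\end{proof}

\begin{lemma}
\label{lem:stages}
Algorithm \FB\ solves \DA\ against the unbounded adversary in a small number of epochs.
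A main epoch of stage $N$ begins with at most $4RN$ processors that have not crashed, and at most $8R\Lambda$ main epochs of a stage are stormy.
There are at most two closing epochs, and a closing epoch of stage $N$ begins with at most $8RN$ such processors.
\end{lemma}

\begin{proof}
We show that if all the epochs before stage $N$ are main, then the stage begins with at most $4RN$ processors.
Such a stage has at most $4R/\delta=8R\Lambda\le E/2$ stormy epochs.

The claim holds for the first stage, where $p<2N$.
Suppose that it holds for a stage $N\ge2$ whose epochs are all main, but that more than $2RN$ processors survive this stage.
Each of its at least $E/2$ calm epochs has rank at least $2R-1\ge R$.
By Lemma~\ref{lem:progress}, the least counter grows by at least $\lambda RE/2=B$, which the same lemma forbids.
So the next stage begins with at most $2RN=4R(N/2)$ processors.

In stage $1$ every epoch has positive rank, so at most $B+8R\Lambda$ of its epochs are main.
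Hence a first closing epoch occurs.
An initiator survives its Step~5, so all the survivors are notified, and they halt by the end of the next epoch unless they crash.
That epoch belongs to the same stage or to the following one, which gives the bound $8RN$.

The earliest initiator of a Step~5 has counter $B$.
By Lemma~\ref{lem:counters}, all the tasks have been performed.
\end{proof}

\subsection{The bounds on work and communication}

\begin{theorem}
\label{thm:main}
For all $p\ge2$, $t\ge1$, and integers $\lambda\ge1$, algorithm \FB\ can be instantiated as a deterministic constructive solution of \DA\ against the unbounded adversary, in which every message is one bit and
\[
\cW\le(1+1/\lambda)\,t+p\,(\lambda\lg2p)^{\cO(1)},\qquad
\cM\le p\,(\lambda\lg2p)^{\cO(1)} .
\]
\end{theorem}

\begin{proof}
\emph{Communication.}
An epoch contains a small number of seatings, copies of \Perform, and calls of \Announce.
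By Lemma~\ref{lem:stages}, a seating has at most $8RN$ volunteers.
So each of these sends a small multiple of $p$ messages, and the number of epochs is small.

In one round, everything that one processor sends to another has small total length.
Pad it to a fixed small length and send it one bit per round, with recipients discarding incomplete strings.
Only a small number of rounds in an epoch involve communication, and they are known in advance.
So this multiplies the number of messages by a small factor and adds a small number of rounds to each epoch.

\emph{Work.}
Let $\mu=(\lambda+1)(1+1/\lambda)$.
An epoch of stage $N$ lasts at most $\mu\tau/N$ rounds plus a small number.
The additional rounds contribute a small multiple of $p$ to work over the whole execution.
It remains to sum $\mu\tau k'/N$ over the epochs, where $k'$ is the number of processors, halted or not, that have not crashed when the epoch begins.

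A calm main epoch of rank $r$ has $k'\le(r+3)N$ if $N\ge2$, and $k'=r$ if $N=1$.
By Lemmas~\ref{lem:counters} and~\ref{lem:progress}, these ranks sum to at most $B/\lambda$.
So calm main epochs contribute at most
\[
\mu\tau\,(B/\lambda+3SE)=\mu\tau\,(B/\lambda+3RE/\lambda).
\]
By Lemma~\ref{lem:stages}, stormy main epochs contribute at most $\mu\tau\cdot S\cdot8R\Lambda\cdot4R=\mu\tau\cdot2RE/\lambda$.
Closing epochs contribute at most $\mu\tau\cdot16R\le\mu\tau\cdot RE/\lambda$.
Since $RE=2B/\lambda$, the sum is at most
\[
\frac{\mu}{\lambda}\Bigl(1+\frac{12}{\lambda}\Bigr)B\tau
=\Bigl(1+\frac1\lambda\Bigr)^2\Bigl(1+\frac{12}\lambda\Bigr)B\tau
\le\Bigl(1+\frac{51}{\lambda}\Bigr)(t+B).
\]
Running the algorithm with $51\lambda$ in place of $\lambda$ gives the stated bounds.
It is constructive by Lemma~\ref{lem:graph} and Theorem~\ref{thm:scheme}.
\end{proof}

\begin{corollary}
\DA\ has a deterministic constructive solution against the unbounded adversary in which work plus the number of bits sent is at most $t+t/\lg p+\cO(p\polylog p)$.
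In executions with at most $cp$ crashes, for any constant $c<1$, it terminates in $\cO(t/p+\polylog p)$ rounds.
\end{corollary}

\begin{proof}
Take $\lambda=\lceil\lg p\rceil$.
In an execution with $f$ crashes, every round before termination contributes at least $p-f$ to work.
\end{proof}

\section{A Lower Bound}
\label{sec:lower}

Work that a processor has not reported is lost when it crashes.
This limits how close work can come to $t$ with a given number of messages.

\begin{theorem}
\label{thm:lower}
Let $p\ge2$.
Every deterministic algorithm that solves \DA\ against the unbounded adversary, with messages of any length, satisfies $(\cM+p)(\cW-t+2p)\ge(p-1)\,t$.
\end{theorem}

\begin{proof}
Clearly $\cW\ge t$.
Let $\ell=\lfloor(\cW-t)/(p-1)\rfloor+1$.
At the start of each round, the adversary crashes every active processor that has sent nothing in the preceding $\ell$ rounds, until it has caused $p-1$ crashes.

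Suppose that it causes $p-1$ crashes.
Consider a second execution, in which each of these processors crashes $\ell$ rounds earlier.
The same messages are sent in both executions, so each processor behaves identically in them until it crashes in the second.
All the tasks are performed in the second execution, which takes at least $t$ steps of active processors.
The first execution has $(p-1)\ell$ more such steps.
Its work is thus at least $t+(p-1)\ell>\cW$, a contradiction.

So the adversary never runs out of crashes.
A processor that sends messages in $s$ rounds is then active for at most $(s+1)(\ell+1)$ rounds.
Summing over the processors gives $t\le(\cM+p)(\ell+1)$.
Finally, $\ell+1\le(\cW-t+2p)/(p-1)$.
\end{proof}

Suppose that $\cW\le(1+1/\lambda)t+X$, where $X$ does not depend on~$t$.
For $t\ge\lambda(X+2p)$, Theorem~\ref{thm:lower} gives $\cM\ge\lambda(p-1)/2-p$.
This is at least $\lambda p/8$ when $\lambda\ge8$.

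\section{Conclusion and Discussion}
\label{sec:end}

Charging for every bit leaves the effort of \DA\ at $\cO(t+p\polylog p)$, even for constructive algorithms and the unbounded adversary.
The processors need not exchange lists of outstanding tasks or of live processors.

Two quantitative questions remain.
We have not optimized the exponent of the logarithm, and we do not know whether short messages force a larger exponent than long ones.
Also, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the cost of work $(1+1/\lambda)t$ only up to a polynomial in $\lambda$ and~$\log p$.
The lower bound leaves room for an algorithm with effort $t+(\sqrt{pt}+p)\polylog p$, and we do not know whether one exists.

\end{document}
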